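# A Sharp Threshold for Learning Power Law Graphical Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tandon and Ravikumar showed that $\Omega(\log p)$ samples are needed to recover a power-law Markov graph on $p$ nodes, and asked for efficient estimators. We determine when their bound can be attained. For exponent $\beta>3$ and a class of zero-field models that includes all Potts antiferromagnets and Potts glasses, there is a sharp threshold in the average degree. It equals the information-theoretic threshold for community detection in an associated block model, and can lie far below the Kesten-Stigum bound. Below it, $O(\log p)$ samples and polynomial time suffice. Above it, no estimator is consistent with $O(\log p)$ samples. For Potts models with $2<\beta<3$, and for generic potentials with any $\beta>2$, the number of samples must be $\exp(p^{\Omega(1)})$.**

## I. Introduction

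Graphical model selection asks for the Markov graph of a distribution on $p$ variables, given $n$ independent samples. Power-law graphs are a natural test case, since their average degree is bounded while their maximum degree is a power of $p$. Tandon and Ravikumar [1] proved an $\Omega(\log p)$ lower bound for the Chung-Lu ensemble [2]. They found the available upper bounds to be polynomial in $p$, and left the design of efficient estimators open.

Later work has not closed this gap. At constant interaction strength, the guarantees in [3]–[6] are at least exponential in the maximum degree, and [7] treats graphs with only a few hubs. Local conditional independence tests learn Ising models on Erdős-Rényi graphs from $O(\log p)$ samples, but are analysed under a uniqueness condition [8], [9]. Strong correlations are known to hide edges [10], [11], and [11] names the Chung-Lu model as an unresolved case. Phase transitions are known to defeat particular algorithms [12], although they do not prevent logarithmic sample complexity on bounded-degree graphs [3].

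We ask exactly when the bound of [1] is attainable. For $\beta>3$, our main result gives the following answer: *the graph can be learned from $O(\log p)$ spin configurations when, and only when, a planted spin configuration cannot be learned from the graph.* The result holds over every finite alphabet and leaves out only the critical average degree. We also show that its main restrictions are needed. Generic potentials, exponents below 3, and ferromagnetic order each lead to stretched-exponential sample complexity.

Our methods owe most to the study of condensation on Erdős-Rényi graphs [13], [14], which relates the overlap of two samples to inference in a planted model and uses truncated second moments. Planted models with extra observations have recently been used to control overlaps for approximate counting [15], [16], and Proposition 1 is in that spirit. The decorrelation results of [14] concern typical pairs of vertices. Exact recovery requires control of every small set, including sets of hubs, and this is the main difficulty on the positive side. The estimator itself is a version of the min-max test of [9].

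## II. Preliminaries

### A. Random Power Law Graphical Models

Fix $\beta>2$, an average degree $c>0$, and an alphabet $\mathcal X$ of size $q\ge2$. Let $W_1,\dots,W_p$ be i.i.d. with
$$P(W>w)=(w/w_0)^{1-\beta},\qquad w\ge w_0=\tfrac{\beta-2}{\beta-1}.$$
Then $EW=1$, and the expected degrees in [1] are the quantiles of $cW$. For $\beta>3$, put $\nu=EW^2=\frac{(\beta-2)^2}{(\beta-1)(\beta-3)}$.

A *potential* is a positive $q\times q$ matrix. Fix a finitely supported law $\pi$ on potentials that is invariant under transposition. Each pair $i<j$ is independently an edge with probability $p_{ij}=\min(1,cW_iW_j/p)$, and each edge receives an independent potential $\psi_{ij}\sim\pi$. We write $G$ for the graph together with its potentials, and
$$P_G(x)=\frac1{q^pZ}\prod_{ij\in G}\psi_{ij}(x_i,x_j).$$
An estimator sees $n$ i.i.d. samples from $P_G$. Its error $P_e$ is the probability, over the weights, $G$ and the samples, that it does not return the edge set. Our lower bounds hold even if it knows $\pi$ and the weights.

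A potential is *balanced* if it is non-constant and every row and column has average 1. We call $\pi$ balanced if all its potentials are. A *Potts potential* has the form
$$\psi(a,b)=1+\theta\,(q\mathbb 1\{a=b\}-1),\qquad\theta\ne0.$$
For $q=2$ this is the zero-field Ising interaction with $\theta=\tanh J$.

Give functions on $\mathcal X$ the inner product $f\cdot g=q^{-1}\sum_af(a)g(a)$. A balanced $\psi$ acts on mean-zero functions by $(Kf)(a)=q^{-1}\sum_b\psi(a,b)f(b)$. For $\psi\sim\pi$, let
$$\mu=\lambda_{\max}(EK),\qquad \gamma=\|E\,K\otimes K\|.$$
For Potts potentials, $\mu=E\theta$ and $\gamma=E\theta^2$. The condition $\mu\le0$ says that there is no ferromagnetic bias. It holds for antiferromagnets, and for the Potts glass obtained by permuting the rows of a Potts potential uniformly at random.

Except in Theorem 2, we assume that $\beta>3$ and that $\pi$ is balanced.

### B. The Associated Block Model

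For a triple $e=(i,j,\psi)$ with $i<j$, put $\Lambda(e)=\pi(\psi)W_iW_j/p$ and $\psi_e(\sigma)=\psi(\sigma_i,\sigma_j)$. We use two random multigraphs of average degree $t$.

- The *null model* has an independent Poisson number of copies of each $e$, with mean $t\Lambda(e)$.
- The *block model* first draws labels $\sigma\in\mathcal X^p$ uniformly, and then uses the means $t\Lambda(e)\psi_e(\sigma)$.

Let $c_*$ be the supremum of those $t$ for which, in the block model,
$$E\,\big|E[\psi(\sigma_1,\sigma_2)\mid W,G]-1\big|\to0\quad\text{for all }\psi\in\operatorname{supp}\pi. \tag{1}$$
For a single Potts potential this is the degree-corrected stochastic block model with $q$ communities. Condition (1) then says that the graph carries asymptotically no information on whether two given vertices share a community.

Put $Q_1(\sigma)=t\sum_e\Lambda(e)(\psi_e(\sigma)-1)$. For $A\subseteq\mathcal X^p$, define
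$$Z(A)=q^{-p}\sum_{\sigma\in A}\prod_{e\in G}\psi_e(\sigma),\qquad L(A)=q^{-p}\sum_{\sigma\in A}e^{-Q_1(\sigma)}\prod_{e\in G}\psi_e(\sigma).$$
Thus $Z=Z(\mathcal X^p)$, and $L=L(\mathcal X^p)$ is the likelihood ratio of the block model to the null model. Let $D(t)$ be the mean of $\log L$ in the block model, given the weights.

**Lemma 1.** *$ED(t)=o(p)$ for $t<c_*$, and $\limsup ED(t)/p>0$ for $t>c_*$. Also $\operatorname{Var}D(t)=O(p)$, and $\operatorname{Var}\log Z=O(p)$ in the null model.*

Fix $\eta>0$ with $\frac1{\beta-1}<\frac12-2\eta$. Fix $c_1\in(c,c_*)$ if $c<c_*$, and put $c_1=c$ otherwise. The weights are *regular* if:

- $\max_iW_i\le p^{1/2-2\eta}$;
- the empirical means of $W$ and of $W^2\mathbb 1\{W>w\}$, for integers $0\le w\le\log p$, are within $1/\log p$ of their expectations;
- $|D(c_1)-ED(c_1)|\le p^{3/4}$.

The weights are regular with probability $1-p^{-\Omega(1)}$. This follows from Lemma 1 and the von Bahr-Esseen inequality, since $W^2$ has a finite moment of order greater than one.

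Below $c_*$, any attempt to correlate with the labels succeeds with exponentially small probability. For a function $y$ from triples to $[-1,1]$, let
$$A_y^\varepsilon=\Big\{\sigma:\sum_e\Lambda(e)y(e)(\psi_e(\sigma)-1)>\varepsilon p\Big\}.$$

**Proposition 1.** *Let $c<c_*$ and $\varepsilon>0$. In the null model, uniformly over regular weights and $t\le c$, we have $E\max_yL(A_y^\varepsilon)=e^{-\Omega(p)}$.*

**Proposition 2.** *With $I=E\,q^{-2}\sum_{a,b}\psi(a,b)\log\psi(a,b)$,*
$$\frac1{(q-1)^2\nu\gamma}\le c_*\le\min\Big\{\frac1{\nu\gamma},\frac{2\log q}{I}\Big\}.$$

The value $1/(\nu\gamma)$ is the Kesten-Stigum bound; see [14] for constant weights and [17] for two communities. It equals $c_*$ when $q=2$. For the Potts antiferromagnet at a fixed temperature it is of order $q^2$, whereas $I=\Omega(1/q)$ gives $c_*=O(q\log q)$.

## III. Lower Bounds

Complete proofs of all statements follow the references.

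### A. Above the Block Model Threshold

**Theorem 1.** *Let $\mu\le0$, let $\operatorname{supp}\pi$ contain a Potts potential $\psi_0$, and let $c>c_*$. There are $\alpha,C_0>0$ such that, for infinitely many $p$, every estimator using $\log p\le n\le p^\alpha$ samples has*
$$P_e\ge\frac1{C_0}\Big(\frac{\log p}{n}\Big)^{C_0}.$$

*Proof Summary for Theorem 1:* Above $c_*$, two samples have a non-trivial overlap. This lets a pair of high-degree vertices disagree in almost every sample. An edge between them then supplies too little evidence to overcome its small prior probability.

Write $\langle\cdot\rangle$ for the average over independent samples $\sigma^1,\sigma^2,\dots$ from $P_G$. Let $R$ be the law of $(\sigma^1_j,\sigma^2_j)$ when $j$ is drawn with probability proportional to $W_j$. Put $\omega(G)=\langle\|R-\mathrm{unif}\|_1\rangle$.

**Proposition 3.** *If $c>c_*$, then $\limsup E\,\omega(G)>0$.*

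**Proposition 4.** *Under the hypotheses of Theorem 1, there are $\tau,C>0$ such that the following holds for infinitely many $p$ and every integer $C\le d\le(\log p)/C$. With probability at least $e^{-Cd}$, the weights are regular and $G$ has an edge $uv$ with potential $\psi_0$ and*
$$P_{G-uv}(X_u=X_v)\le e^{-\tau d}. \tag{2}$$

### B. Frozen Hubs

**Theorem 2.** *Let $\beta>2$ and $c>0$, with $\pi$ not necessarily balanced. Suppose that one of the following holds:*

*(a) some potential in $\operatorname{supp}\pi$ has pairwise distinct row sums;*

*(b) $\beta<3$ and $\operatorname{supp}\pi$ contains a Potts potential;*

*(c) $\beta>3$, all potentials are Ising interactions with $\theta>0$, and $c\nu E\theta>1$.*

*Then there is $\alpha>0$ such that $P_e\to1$ for every estimator using $n\le\exp(p^\alpha)$ samples.*

*Proof Summary for Theorem 2:* Two of the largest hubs agree in all the samples, so their leaves cannot be assigned to the correct hub.

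## IV. Estimator Guarantees

### A. The Min-Max Estimator

For $T\subseteq[p]\setminus\{u,v\}$, let $P(a,b,z)$ be the probability that $(X_u,X_v,X_T)=(a,b,z)$, and put
$$\Delta(u,v\mid T)=\max_{a,a',b,b',z}\big|P(a,b,z)P(a',b',z)-P(a,b',z)P(a',b,z)\big|.$$
Let $\hat\Delta$ be its empirical version. The estimator declares $uv$ an edge if
$$\min_{|T|\le2}\ \max_{T'\supseteq T,\ |T'\setminus T|\le1}\hat\Delta(u,v\mid T')>\xi,$$
where $\xi>0$ is a small constant depending only on $\pi$. It runs in time $O(np^5)$ and does not use the weights.

**Theorem 3.** *Let $c<c_*$ and $qc\nu\mu<2$. There is $C$ such that, with $n\ge C\log p$ samples, this estimator has $P_e=p^{-\Omega(1)}$.*

*Proof Summary for Theorem 3:* Let $H(S)$ be the subgraph induced by the vertices within distance $\ell=\lfloor\varepsilon_0\log p\rfloor$ of $S$, for a small constant $\varepsilon_0$. These subgraphs are nearly forests, and the test is correct on them. It therefore suffices to prove the next proposition.

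**Proposition 5.** *Under the hypotheses of Theorem 3, with probability $1-p^{-\Omega(1)}$,*
$$\max_{|S|\le5}\ \max_x\big|P_G(X_S=x)-P_{H(S)}(X_S=x)\big|\le p^{-\Omega(1)}.$$

We bound a high moment of each difference. Proposition 1 lets us discard tuples of configurations with large overlap. For the remaining tuples, averaging over the rest of the graph leaves a field of order $p^{-1/2}$ on the boundary of $H(S)$, and we expand in this field.

### B. The Threshold

**Corollary 1.** *Let $\mu\le0$ and let $\operatorname{supp}\pi$ contain a Potts potential.*

- *If $c<c_*$, the sample complexity of consistent recovery is $\Theta(\log p)$. It is attained in polynomial time with polynomially small error.*
- *If $c>c_*$, no estimator has $P_e\to0$ with $O(\log p)$ samples, and none has $P_e=p^{-\Omega(1)}$ with $p^{o(1)}$ samples.*

This combines Theorems 1 and 3 with the counting argument of [1]: given regular weights, a typical graph has probability $p^{-\Omega(p)}$, while an estimator has at most $q^{np}$ outputs.

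For Ising ferromagnets, Proposition 2 and Theorems 2(c) and 3 also give a sharp threshold. The sample complexity jumps from $\Theta(\log p)$ to $\exp(p^{\Omega(1)})$ at $c\nu E\theta=1$.

## V. Conclusion

Hubs of polynomial degree do not by themselves make a power-law model hard to learn. In the setting of Corollary 1, the lower bound of [1] is attained up to the community detection threshold and no further. We have not treated $c=c_*$ or balanced models with $\beta=3$, and we have not located the threshold for Potts ferromagnets with $q\ge3$. Theorem 1 holds along a subsequence and does not show that $P_e\to1$. The exact sample complexity above $c_*$ remains open.

---

# A Sharp Threshold for Learning Power Law Graphical Models: Proofs

## I. Proofs

Throughout, $p$ is large and $C$ is a constant that may change from line to line. Fix $\kappa\in(0,1)$ with $\kappa\le\psi\le1/\kappa$ on $\operatorname{supp}\pi$. We write $\operatorname{avg}$ for the average over uniformly random configurations.

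For $x\in\mathcal X^k$, let $\chi_x=q^k\mathbb 1_x-1$. For uniform $x$ this vector has mean zero and identity covariance on the mean-zero functions on $\mathcal X^k$. For a tuple $\boldsymbol\sigma=(\sigma^1,\dots,\sigma^k)$, let $M_U=\sum_{i\in U}W_i\chi_{\boldsymbol\sigma_i}$ and $M=M_{[p]}$. For regular weights, in the null model,
$$E\prod_{l\le k}\prod_{e\in G}\psi_e(\sigma^l)=e^{Q_k},\qquad Q_k=t\sum_e\Lambda(e)\Big(\prod_{l\le k}\psi_e(\sigma^l)-1\Big)=\frac t{2p}M\cdot\mathcal K_kM+O(1). \tag{3}$$
Here $\mathcal K_k$ is the direct sum of $EK^{\otimes|J|}$ over non-empty $J\subseteq[k]$, and the $O(1)$ accounts for the terms $i=j$.

These operators are self-adjoint by transposition invariance. We identify $EK\otimes K$ with $\mathcal T(\Phi)=E\,K\Phi K^\top$. For independent copies $K_1,K_2,\dots$ of $K$,
$$E\|K_1\cdots K_m\|_{HS}^2=\operatorname{tr}\mathcal T^m(\mathrm{Id})\le q\gamma^m. \tag{4}$$
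Since $\|K\|\le1$, this also bounds $\|EK^{\otimes j}\|^m$ for $j\ge2$. Letting $m\to\infty$ shows that all eigenvalues of $\mathcal K_k$ are at most $\lambda:=\max(\mu,\gamma)$.

We also use the following consequence of integrating over a Gaussian $f$. For a random vector $V$ of fixed dimension,
$$Ee^{f\cdot V}\le e^{v|f|^2/2}\ \ \forall f\quad\Longrightarrow\quad Ee^{s|V|^2/2}\le(1-sv)^{-\dim/2}\ \ \text{for }0\le s<1/v. \tag{5}$$

### A. The Block Model

*Proof of Lemma 1.* Let $\hat\psi_e$ be the posterior mean of $\psi_e(\sigma)$. Adding $e$ multiplies $L$ by $\hat\psi_e$, and $\partial_tL=-L\sum_e\Lambda(e)(\hat\psi_e-1)$. Differentiating the null expectation of $L\log L$ therefore gives
$$D'(t)=\sum_e\Lambda(e)\,E[h(\hat\psi_e)\mid W],\qquad h(x)=x\log x-x+1,$$
with the expectation taken in the block model. This is non-decreasing in $t$, by thinning and Jensen's inequality. On $[\kappa,1/\kappa]$, $h(x)$ is comparable to $(x-1)^2$. Since $W_1W_2$ is integrable and bounded below, exchangeability shows that (1) is equivalent to $ED'(t)=o(p)$. Integrating proves the first two claims.

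Setting $W_i=0$ changes $D(t)$ and $E[\log Z\mid W]$ by at most $CW_i\sum_{j\ne i}W_j/p$, which has bounded second moment. Both have variance $O(p)$ by the Efron-Stein inequality. The Poisson Poincaré inequality gives $E\operatorname{Var}(\log Z\mid W)=O(p)$. □

Let $\mathbb Q_k$ be the law of the multigraph with Poisson means $t\Lambda(e)\prod_{l\le k}\psi_e(\sigma^l)$, where $\boldsymbol\sigma$ is uniform. Thus $\mathbb Q_1$ is the block model.

**Lemma 2.** *Fix regular weights. If adding an edge changes $F(G)$ by at most a constant, then $\mathbb Q_k(|F-EF|>\varepsilon p)=e^{-\Omega(p)}$ for each $\varepsilon>0$.*

*Proof.* Given $\boldsymbol\sigma$, the number of edges is Poisson with mean $O(p)$. Given that number, the edges are i.i.d., and the mean of $F$ is Lipschitz in that number. McDiarmid's inequality and the Poisson tail bound give concentration about $E[F\mid\boldsymbol\sigma]$. Changing $\boldsymbol\sigma_i$ changes this conditional mean by $O(W_i)$. Since $\sum W_i^2=O(p)$, a second use of McDiarmid's inequality finishes the proof. □

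*Proof of Proposition 1.* Given the graph $G_t$ at degree $t$, let $A=A_y^\varepsilon$ attain the maximum. Pass to degree $c_1$ by adding a multigraph $G'$ of degree $s=c_1-t$, and put
$$N=\sum_{e\in G'}y(e)-s\sum_e\Lambda(e)y(e).$$
If $G'$ is null, then $P(N>s\varepsilon p/2)\le e^{-3\delta p}$ for some $\delta>0$. If $G'$ has labels $\sigma\in A$, this probability is at least $3/4$ by Chebyshev's inequality.

Given $G_t$ and the event $\sigma\in A$, the likelihood ratio of $G'$ is $L_{c_1}(A)/L_t(A)$, where subscripts indicate the degree. The conditional probability that this ratio is at most $e^{2\delta p}$ is therefore at most $1/4+e^{-\delta p}$. Hence
$$\mathbb Q_1(L_{c_1}\ge e^{\delta p})\ge\tfrac12E_{\rm null}\big[L_t(A)\,\mathbb 1\{L_t(A)\ge e^{-\delta p}\}\big].$$
The left side is $e^{-\Omega(p)}$ by Lemma 2, because $D(c_1)=o(p)$. □

*Proof of Proposition 2.* Let $V=\sum_iW_i\,\chi_{\sigma_i^1}\otimes\chi_{\sigma_i^2}$. In the null model,
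$$EL^2=\operatorname{avg}\exp\Big(c\sum_e\Lambda(e)(\psi_e(\sigma^1)-1)(\psi_e(\sigma^2)-1)\Big)\le C\operatorname{avg}e^{c\gamma|V|^2/2p}.$$
Each tensor has norm $q-1$. By Hoeffding's lemma and (5), the right side is bounded for typical weights when $c\nu\gamma(q-1)^2<1$. Since $D\le\log EL^2$, Lemma 1 gives the lower bound on $c_*$.

Keeping only the planted term in $L$ gives $ED(c)\ge c(p-1)I/2-p\log q$. So $c_*\le2\log q/I$.

Now suppose that $1/(\nu\gamma)<c<c_*$. We use the linear statistic of [18] with a few revealed labels, as in [19]. Choose $w_1$ so that $\bar d=cE[W^2\mathbb 1\{W\le w_1\}]$ satisfies $\bar d\gamma>1$. In the block model, reveal the labels of a random set of $\lfloor\rho p\rfloor$ vertices, and keep only the vertices of weight at most $w_1$.

Draw two kept vertices $o,o'$ with probabilities proportional to their weights. Their depth-$m$ neighbourhoods converge in law to independent Galton-Watson trees, whose offspring law has mean $\bar d$ and finite variance. The potentials are i.i.d., and a child of label $a$ has label $b$ with probability $\psi(a,b)/q$. Labels are revealed independently with probability $\rho$.

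Let $\mathcal T\Phi=\gamma_0\Phi$ with $|\gamma_0|=\gamma$ and $\|\Phi\|_{HS}=1$. Let $K_v$ be the product of the operators along the path from $o$ to $v$, and put
$$f_o=\rho^{-1}(\bar d\gamma_0)^{-m}\sum_{v\text{ revealed, at depth }m}K_v\Phi\chi_{\sigma_v}.$$
Given the potentials and $\sigma_o=a$, the mean of $\chi_{\sigma_v}$ is $K_v^\top\chi_a$. Hence $E[f_o\mid\sigma_o=a]=\Phi\chi_a$.

By (4), pairs whose last common ancestor has depth $j<m$ contribute at most $C\bar d^{\,j}(\bar d\gamma)^{-2j}\gamma^j=C(\bar d\gamma)^{-j}$ to $E|f_o|^2$. Diagonal terms contribute at most $C\rho^{-1}(\bar d\gamma)^{-m}$. Taking $m=m(\rho)$ large gives $E|f_o|^2\le C$, with $C$ independent of $\rho$. For an independent $\psi\sim\pi$,
$$E\big[(f_o\cdot Kf_{o'})(\psi(\sigma_o,\sigma_{o'})-1)\big]=\operatorname{tr}(\Phi^\top\mathcal T\Phi)=\gamma_0.$$
By Cauchy-Schwarz, the conditional mean of $\psi(\sigma_o,\sigma_{o'})-1$, given $\psi$ and the two observed trees, has second moment at least $\gamma^2/C$.

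In the finite graph, let $y(i,j,\psi)$ be $\kappa$ times this conditional mean, evaluated on the neighbourhoods of $i$ and $j$, and zero where it is undefined. Then $\sum_e\Lambda(e)y(e)(\psi_e(\sigma)-1)$ is at most $Cp$ and has mean at least $2\varepsilon p$, with $\varepsilon>0$ independent of $\rho$. So $P(\sigma\in A_y^\varepsilon)$ is bounded away from zero.

However, given the weights, the graph and the revealed set, there are at most $q^{\rho p}$ possible functions $y$. Proposition 1 bounds the same probability by $q^{\rho p}e^{-\Omega(p)}+o(1)$, with a rate independent of $\rho$. This is a contradiction for small $\rho$. □

### B. Lower Bounds

*Proof of Proposition 3.* Changing $N$ edges multiplies $\omega$ by at most $\kappa^{-4N}$. The Chung-Lu and null models can be coupled to differ in $O(1)$ edges on average, since $E\sum_{i<j}(W_iW_j/p)^2=O(1)$. It therefore suffices to treat the null model $G_p$. Suppose that $E\omega(G_p)\to0$.

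We follow the cavity scheme of [20]. Let $G'$ have $p$ vertices and intensities $cW_iW_j/(p+1)$. We obtain $G_p$ from $G'$ by adding edges, and $G_{p+1}$ by adding one vertex with its edges. In both cases the number of new edges has bounded second moment. In particular $\omega(G')\to0$ in probability. Up to $o(1)$ in total variation, the endpoints $j_1,\dots,j_m$ of the new edges in $G'$ are independent and drawn in proportion to weight.

Either operation multiplies $Z(G')$ by $\langle F(\sigma_{j_1},\dots,\sigma_{j_m})\rangle$, where $\operatorname{avg}F=1$ by balance. Averaging over the endpoints gives
$$E(\langle F\rangle-1)^2=\Big\langle\int(F-1)\otimes(F-1)\,dR^{\otimes m}\Big\rangle\le C_m\,\omega(G').$$
Since $|\log\langle F\rangle|\le Cm$, uniform integrability gives $E\log Z(G_{p+1})-E\log Z(G_p)\to0$. With Lemma 1, $\log Z=o(p)$ in probability.

Next, $L=Z\langle e^{-Q_1}\rangle\ge Ze^{-\langle Q_1\rangle}$, and $|\langle Q_1\rangle|\le C(p\omega+1)$ by (3). Thus $\log L\ge-o(p)$ in probability.

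On the other hand, along a subsequence, regular weights satisfy $D(c)\ge2\delta p$ for some $\delta>0$. Lemma 2 gives
$$E[L\,\mathbb 1\{L\le e^{\delta p}\}]=\mathbb Q_1(L\le e^{\delta p})=e^{-\Omega(p)}.$$
Also $P(L>e^{\delta p})\le e^{-\delta p}$. So $L=e^{-\Omega(p)}$ with probability tending to one along this subsequence, a contradiction. □

*Proof of Proposition 4.* A vertex of weight at most $2d$ is isolated with probability at least $e^{-Cd}$. By Chebyshev's inequality, with probability $1-o(1)$ there are at least $p/C$ isolated vertices, and at least $pe^{-Cd}$ of them have weight at least $d$. By Proposition 3, for infinitely many $p$ these properties, regularity, and $\omega(G)\ge1/C$ hold together with probability at least $1/C$. Fix such weights and such a $G$.

*Step 1: neutral paths.* Let $-s_1,\dots,-s_r$ be the distinct negative eigenvalues of $EK$. The polynomial $x\prod_i(x+s_i)$ has non-negative coefficients, and it annihilates $EK$ because $\mu\le0$. Its normalized coefficients define a law for a length $m\in\{1,\dots,q\}$, with $P(m=1)>0$.

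A *spoke* consists of such a length, i.i.d. potentials $\psi_1,\dots,\psi_m$, and an endpoint $j$ drawn in proportion to weight. It describes a path from a new vertex to $j$. Averaging over the interior spins gives the potential
$$\Psi(a,b)=1+\chi_a\cdot K_1\cdots K_m\chi_b\in[\kappa,1/\kappa].$$
By the choice of the length distribution, $E\Psi(a,b)=1$ for all $a,b$.

Draw $\sigma\sim P_G$ and independent uniform $a,b\in\mathcal X$. Give a new vertex $u$ a list of $d$ independent spokes, each with law tilted by $\Psi(a,\sigma_j)$. Do the same for $v$, using $\Psi(b,\sigma_j)$. By Bayes' rule, the posterior law of $(a,b)$ given the spokes is the law of $(X_u,X_v)$ in $G$ with the spokes attached.

*Step 2: a two-sample test.* Since $\omega(G)\ge1/C$ and the two samples are exchangeable, there are $a_0,b_0,z$ such that $R(a_0,z)-R(b_0,z)\ge1/C$ with probability at least $1/C$. Fixing a suitable second sample gives a set $V_0=\{j:\sigma_j^2=z\}$ such that
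$$\sum_{j\in V_0}W_j\big(\mathbb 1\{\sigma_j=a_0\}-\mathbb 1\{\sigma_j=b_0\}\big)\ge p/C \tag{6}$$
with $P_G$-probability at least $1/C$.

Let $N_u$ count the spokes of $u$ with length one, potential $\psi_0$ and endpoint in $V_0$. Define $N_v$ likewise. Given $(\sigma,a,b)$, these are independent binomials. Their means are equal if $a=b$. If (6) holds and $(a,b)=(a_0,b_0)$, their means differ by at least $2\tau_1d$, for a constant $\tau_1>0$. So the event $\mathcal E=\{|N_u-N_v|\ge\tau_1d\}$ satisfies
$$P(\mathcal E)\ge1/C,\qquad P(\mathcal E,\ a=b)\le2e^{-\tau_1^2d/2}.$$

Put $\tau=\tau_1^2/4$. Call the $2d$ spokes *good* if their endpoints are distinct and the posterior probability of $a=b$ is at most $e^{-\tau d}$. Endpoints collide with probability $o(1)$. Since $\mathcal E$ is determined by the spokes, they are good with tilted probability at least $1/C-2e^{-\tau d}-o(1)$. Their untilted probability of being good is therefore at least $\kappa^{2d}/C$.

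*Step 3: counting.* Realize good spokes inside $G$ by choosing distinct isolated vertices, other than the endpoints, for $u$, $v$ and the interior vertices. Require $W_u,W_v\ge d$, and add the edge $uv$ with potential $\psi_0$. The resulting graph $G^+$ satisfies (2).

Given the weights, $P(G^+)/P(G)$ is at least the product of $p_{ij}\pi(\psi_{ij})$ over the new edges. After summing over its interior vertices, each spoke contributes at least $d/C$ times its untilted probability. Summing over all choices gives
$$\sum\frac{P(G^+)}{P(G)}\ge(pe^{-Cd})^2\cdot\frac1{Cp}\cdot\Big(\frac dC\Big)^{2d}\cdot\frac{\kappa^{2d}}C\ge p\,d^{2d}e^{-C'd}.$$
Each $G^+$ arises at most $p(d+1)(d!)^2q^{2d}$ times over all $G$. Indeed, the construction is determined by $u$, its neighbour $v$, and the order and lengths of the spokes. Summing over $G$ and using $d!\le d^d$ proves the claim. □

*Proof of Theorem 1.* We may assume that the estimator is deterministic, and condition on regular weights. For each $G$ as in Proposition 4, select one edge $e=uv$ satisfying (2). Since $\psi_0$ is constant off the diagonal, $P_G(X_u=X_v)\le Ce^{-\tau d}$ and
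$$\frac{P_G(x)}{P_{G-e}(x)}\le\exp\big(Ce^{-\tau d}+C\,\mathbb 1\{x_u=x_v\}\big).$$
By Markov's inequality, with probability at least $1/2$ the $n$ samples $\mathbf x$ have likelihood ratio at most $\exp(Cne^{-\tau d})$. Call such a pair $(G,\mathbf x)$ *ambiguous*.

Take $d=\lceil C_1\log(2n/\log p)\rceil$, with $C_1$ so large that this ratio is at most $p^\eta$. For small $\alpha$, this $d$ is allowed in Proposition 4. Since $p_{uv}\le cp^{-4\eta}$, every ambiguous pair satisfies
$$P(G)P_G^{\otimes n}(\mathbf x)\le Cp^{-3\eta}P(G-e)P_{G-e}^{\otimes n}(\mathbf x).$$

On ambiguous pairs where the estimator is correct, the map $(G,\mathbf x)\mapsto(G-e,\mathbf x)$ is injective, because the output identifies $e$. These pairs therefore have total probability at most $Cp^{-3\eta}$. Consequently
$$P_e\ge\tfrac12e^{-Cd}-Cp^{-3\eta}.$$
For small $\alpha$ the first term dominates, which gives the stated bound. □

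*Proof of Theorem 2.* Call the $q+1$ heaviest vertices *hubs*, and vertices of weight at most 2 *light*. With probability $1-o(1)$, every hub has weight $p^{1/(\beta-1)+o(1)}$ and $p^{1/(\beta-1)+o(1)}$ light leaves, and at least $p/C$ light vertices are isolated. We first show that, for some $s>0$, with probability $1-o(1)$ some pair of hubs satisfies
$$P_G(X_u\ne X_v)\le Ce^{-p^s}. \tag{7}$$

*(a)* Let $\psi$ have distinct row sums, and fix a hub $u$. Consider the light vertices that are either isolated or are leaves attached to $u$ by $\psi$. Condition on this set and on the rest of the graph. The number $N$ of attached vertices is a sum of independent Bernoulli variables, with variance $p^{1/(\beta-1)+o(1)}$. It takes each value with probability $O((\operatorname{Var}N)^{-1/2})$.

For $a\ne b$, the log-odds of $X_u=a$ against $X_u=b$ are affine in $N$, with a fixed non-zero slope. They therefore exceed $p^s$ in absolute value with probability $1-o(1)$, for any $s<\frac1{2(\beta-1)}$. Each hub thus has a single value up to probability $qe^{-p^s}$, and two hubs share that value.

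*(b)* For hubs $u,v$, apply the same argument to the light vertices that are either isolated or adjacent exactly to $u$ and $v$ through the Potts potential. The variance is now $p^{(3-\beta)/(\beta-1)+o(1)}$. Each attached vertex multiplies the odds of $X_u=X_v$ by $(1+(q-1)\theta^2)/(1-\theta^2)>1$. So for small $s$, every pair of hubs has log-odds exceeding $p^s$ in absolute value. Some pair agrees in every configuration, so some pair satisfies (7).

*(c)* By the random-cluster representation and its comparison with independent percolation [21], $P_G(X_u\ne X_v)$ is at most the probability that $u$ and $v$ are disconnected when each edge is retained independently with probability $\theta$. Averaged over $G$, the retained graph is a Chung-Lu graph with parameter $cE\theta$.

Choose $w_1$ with $cE\theta\,E[W^2\mathbb 1\{W\le w_1\}]>1$. For typical weights, the retained graph on the vertices of weight at most $w_1$ has a component of linear size, except with probability $e^{-\Omega(p)}$ [22, Theorem 1.4 and Lemma 1.7]. A hub $u$ misses this component with probability $e^{-\Omega(W_u)}$. Markov's inequality gives (7).

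To finish, fix a pair of hubs $u,v$. Condition on the set of light leaves attached to $u$ or $v$, on their potentials, and on the rest of the graph. These leaves choose between $u$ and $v$ independently, with odds $p^{\pm o(1)}$. Hence every assignment has probability $o(1)$.

The law $P_G(\,\cdot\mid X_u=X_v)$ does not depend on the assignment. An estimator given samples from this law therefore succeeds with probability $o(1)$. When (7) holds, those $n$ samples are within $Cne^{-p^s}$ of the true samples in total variation. Summing over pairs of hubs proves the theorem for any $\alpha<s$. □

### C. Estimator Guarantees

We assume the hypotheses of Theorem 3, fix regular weights, and work in the null model. This loses nothing. The density of the Chung-Lu law with respect to the null law is at most $\exp(\sum_{ij\in G}p_{ij})$, which has bounded second moment because $\sum p_{ij}^2=O(1)$. By Cauchy-Schwarz, polynomially small probabilities remain polynomially small.

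Proposition 2 and the hypothesis on $\mu$ give $c\nu\lambda<1$. Fix $\lambda'\in(\lambda,1/(c\nu))$. Let $Z_k$ be the $k$-fold product of the measure $Z(\cdot)$.

**Lemma 3.** *For each $k$ there are $\varepsilon,\delta>0$ such that:*

*(a) $\operatorname{avg}\mathbb 1\{|M_U|\le\varepsilon p\}\exp(c\lambda'|M_U|^2/2p)\le C$ for every $U\subseteq[p]$;*

*(b) for every $t\le c$, the event $\mathcal G=\{Z_k(|M|>\varepsilon p/4)\le e^{-\delta p}\}$ has probability at least $1-e^{-\delta p}$.*

*Proof.* (a) Choose $\nu<\nu'<\nu''<1/(c\lambda')$. The function $\log\operatorname{avg}e^{f\cdot\chi}$ lies between $0$ and $C|f|^2$, and equals $(1+o(1))|f|^2/2$ as $f\to0$. Weights above a large constant contribute an arbitrarily small fraction of $\sum W_i^2$. Hence
$$\log\operatorname{avg}e^{f\cdot M_U}\le\nu'p|f|^2/2$$
for $|f|$ below some constant. Chernoff's bound on a finite net of directions gives $\operatorname{avg}\mathbb 1\{|M_U|\ge x\}\le Ce^{-x^2/(2\nu''p)}$ for $x\le\varepsilon p$. Integrating proves (a).

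(b) For $k=1$, Hoeffding's lemma gives $\operatorname{avg}e^{f\cdot\chi}\le e^{q|f|^2/4}$. Since $qc\nu\mu<2$, equations (3) and (5) give $\operatorname{avg}e^{(1+s)Q_1}\le C$ for some $s>0$. Thus $EZ\le C$, and $EZ(Q_1>\rho p)=e^{-\Omega(p)}$ for each $\rho>0$. Also $Z(A)\le e^{\rho p}L(A)+Z(Q_1>\rho p)$. Taking $\rho$ small in Proposition 1 yields
$$E\max_yZ(A_y^{\varepsilon'})=e^{-\Omega(p)}\quad\text{for each }\varepsilon'>0. \tag{8}$$

Return to general $k$. The fraction of tuples with $|M|>\varepsilon p/4$ is at most $e^{-2\rho p}$ for some $\rho>0$. By (3), those among them with $Q_k\le\rho p$ have expected $Z_k$-mass at most $e^{-\rho p}$. For the others, use
$$\prod_l\psi_e(\sigma^l)-1=\sum_l(\psi_e(\sigma^l)-1)\prod_{l'<l}\psi_e(\sigma^{l'}).$$
If $Q_k>\rho p$, then some $\sigma^l$ lies in $A_y^{\varepsilon'}$, where $y(e)=\kappa^k\prod_{l'<l}\psi_e(\sigma^{l'})$ and $\varepsilon'=\kappa^k\rho/(kc)$. Therefore
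$$Z_k(Q_k>\rho p)\le kZ^{k-1}\max_yZ(A_y^{\varepsilon'}).$$
Now (b) follows from (8), $EZ\le C$ and Markov's inequality. □

**Lemma 4.** *At degree $c$, $EZ^{-s}\le C$ for some $s>0$. Moreover, $Y=Z_k(|M|\le\varepsilon p)$ satisfies $E[Y\mathbb 1_{\mathcal G^c}]=e^{-\Omega(p)}$.*

*Proof.* For the first claim take $k=2$. Choose $\rho>0$ so that $c\lambda+\rho\le c\lambda'$ and $\rho|M|^2/2p\le\delta p$ for all tuples. Let $V=Z^2\langle e^{\rho|M|^2/2p}\rangle$. Lemma 3 and (3) give $E[V\mathbb 1_{\mathcal G}]\le C$ for $t\le c$. Jensen's inequality gives
$$\rho\langle|M|^2\rangle/2p\le\log V-2\log Z. \tag{9}$$

Put $u=Z^{-s}$ with $0<s\le1$, and $x_e=\langle\psi_e\rangle-1$. Both $\sum\Lambda(e)x_e$ and $\sum\Lambda(e)x_e^2$ are bounded in absolute value by $C(1+\langle|M|^2\rangle/p)$, as in (3). Hence, at fixed $s$,
$$\partial_tEu=E\Big[u\sum_e\Lambda(e)\big((1+x_e)^{-s}-1\big)\Big]\le C\,E\big[su(1+\langle|M|^2\rangle/p)\big].$$

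On $\mathcal G$, use (9) and $u\log V\le u\log u+V$. Off $\mathcal G$, use $|M|\le Cp$ and $Z\ge\kappa^{|G|}$, where $|G|$ is the number of edges. That part contributes at most $Cp\,(E\kappa^{-2s|G|})^{1/2}e^{-\delta p/2}\le1$, provided $s\le s_0$ for a small constant $s_0$. Since $u\log u+1\ge0$, we obtain
$$\partial_tEu\le C_1E[u\log u+1]+C(Eu+1).$$
Now let $s=s_0e^{-C_1t}$. Its variation adds $-C_1E[u\log u]$ to the derivative. So $\frac d{dt}Eu\le C(Eu+1)$, with $Eu=1$ at $t=0$. Grönwall's inequality proves the first claim.

For the second, define a finite measure by $\mathbb Q'(\mathcal A)=E[Y\mathbb 1_{\mathcal A}]$. Then
$$\mathbb Q'(\mathcal A)=\operatorname{avg}\big[\mathbb 1\{|M|\le\varepsilon p\}\,e^{Q_k}\,\mathbb Q_k(\mathcal A\mid\boldsymbol\sigma)\big].$$
Lemma 3(a) and Hölder's inequality give $\mathbb Q'(\mathcal A)\le C\,\mathbb Q_k(\mathcal A)^{1/C}$. By Lemma 2, $\log Y$ is therefore exponentially concentrated under $\mathbb Q'$ about some number $m_p$.

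We have $EY\le C$, and $Y\ge Z^k-e^{-\delta p}$ on $\mathcal G$. By the first claim, $1/C\le Y\le C$ with null probability at least $1/2$. So $\mathbb Q'(Y\le C)\ge1/(2C)$, which forces $m_p\le o(p)$. Finally,
$$\mathbb Q'(\mathcal G^c)\le e^{\delta p/2}P(\mathcal G^c)+\mathbb Q'(Y>e^{\delta p/2})=e^{-\Omega(p)}.\qquad\square$$

**Lemma 5.** *For small $\varepsilon_0$, with probability $1-p^{-\Omega(1)}$, every ball of radius $\ell$ has total weight at most $p^{1/2-\eta}$, and every connected subgraph with at most $100\ell$ edges has at most one cycle.*

*Proof.* Consider a connected shape with $v$ vertices, $f$ edges and $m$ markers. Each marker multiplies a copy by the weight of its vertex. Suppose that degree plus number of markers is at least 2 at each vertex. Since $\sum_iW_i^j\le CpW_{\max}^{j-2}$ for $j\ge2$, the expected weighted number of copies is at most
$$C^{f+1}p^{v-f}W_{\max}^{2f+m-2v}. \tag{10}$$

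A connected graph with two independent cycles contains one with minimum degree 2 and $f=v+1$. There are $O(f^3)$ such shapes, and (10) is at most $C^{f+1}p^{-4\eta}$ for each. Summing over $f\le100\ell$ proves the second claim.

Expand the $m$th power of the weight of a ball. Each term is spanned, together with the centre, by a tree with at most $m\ell$ edges. There are $\ell^{O(m)}$ marked shapes. Put one extra marker at the centre, at the cost of a constant. By (10), the expected sum of these powers over all centres is at most $\ell^{O(m)}C^{m\ell}pW_{\max}^{m-1}$. Take $m\ge2/\eta$, then $\varepsilon_0$ small, and apply Markov's inequality. □

Call $H(S)$ *tame* if it has total weight at most $5p^{1/2-\eta}$ and at most 5 independent cycles. On the event of Lemma 5, every $H(S)$ with $|S|\le5$ is tame. Indeed, each of its components has radius at most $5(2\ell+1)$, so two edges outside a breadth-first tree would produce a forbidden subgraph. Forests have $Z=1$ by balance, so tame graphs have $Z\ge\kappa^5$.

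**Lemma 6.** *For each $r$ there are $C_r,\alpha_r>0$ with the following property. Let $H$ be tame, and let $S'$ be a set of at most $r$ of its vertices. There is a subgraph $H'$, containing $S'$ and all edges within $S'$, with fewer than $\ell$ edges and maximum degree at most $C_r$, such that*
$$P_H(x_{S'})=(1+O(p^{-\alpha_r}))\,P_{H'}(x_{S'}).$$

*Proof.* Delete the components that miss $S'$, and repeatedly delete leaves outside $S'$. By balance, the marginal on $S'$ is unchanged. In what remains, $\sum_v(\deg v-2)_+\le2r+10$. So the edges split into at most $C_r$ paths, possibly closed, whose interior vertices have degree 2 and lie outside $S'$.

Since $\psi\ge\kappa$, averaging over the interior of a path of length $m$ gives a factor $1+O((1-\kappa)^m)$. Delete the paths of length at least $\ell/C_r$ to obtain $H'$. □

*Proof of Proposition 5.* Choose $r$ with $\eta r\ge8$, and then an even $k$ with $k\alpha_{r+5}\ge8$. Take $\varepsilon$, $\mathcal G$ and $Y$ from Lemmas 3 and 4.

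Fix $S$ and $x$, and condition on a tame $H=H(S)$. Let $\partial$ be the set of vertices at distance exactly $\ell$ from $S$, and let $U$ be the set of vertices outside $H$. The unexposed edges lie within $U$ or between $\partial$ and $U$. They retain their independent Poisson laws.

Put $g(\sigma)=\mathbb 1\{\sigma_S=x\}-P_H(X_S=x)$. For $J\subseteq\partial$ with $|J|\le r$, apply Lemma 6 to $S\cup J$. The subgraph $H'$ has too few edges to connect $S$ to $J$, so
$$\big|E_H[g\mid\sigma_J]\big|\le Cp^{-\alpha_{r+5}}. \tag{11}$$

Let $\tilde E$ denote expectation when the spins of $H$ have law $P_H$ and those of $U$ are independent and uniform. Writing $Z_H$ for the normalizing constant of $H$, define
$$\Gamma=\tilde E\Big[g(\sigma)\prod_{e\in G\setminus H}\psi_e(\sigma)\Big]=\frac Z{Z_H}\big(P_G(X_S=x)-P_H(X_S=x)\big).$$
Expand $\Gamma^k$ over $k$ independent configurations, and let $\Gamma_0$ be the contribution of the tuples with $|M_U|\le\varepsilon p/2$. Since $|M-M_U|=o(p)$,
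$$|\Gamma_0|\le CY,\qquad |\Gamma^k-\Gamma_0|\,\mathbb 1_{\mathcal G}\le Ce^{-\delta p}. \tag{12}$$

Averaging over the unexposed edges gives
$$E[\Gamma_0\mid H]=\tilde E^{\otimes k}\Big[\mathbb 1\{|M_U|\le\varepsilon p/2\}\,e^{Q_U}e^{\Xi}\prod_lg(\sigma^l)\Big],\qquad\Xi=\frac cp\sum_{i\in\partial}W_i\,\chi_{\boldsymbol\sigma_i}\cdot\mathcal K_kM_U.$$
Here $Q_U$ is the part of $Q_k$ coming from pairs in $U$. With $z=|M_U|/\sqrt p$, we have $Q_U\le c\lambda z^2/2+C$. By tameness, the suprema of the absolute values of the terms of $\Xi$ sum to at most $\zeta=Cp^{-\eta}z$.

Fix the spins in $U$ and expand $e^\Xi$ to degree $r-1$. Each resulting monomial depends on fewer than $r$ boundary vertices. Conditioning on their spins and applying (11) in each of the $k$ independent configurations gains a factor $Cp^{-8}$. The Taylor remainder is at most $\zeta^re^\zeta$. Therefore
$$|E[\Gamma_0\mid H]|\le Cp^{-8}\operatorname{avg}\big[\mathbb 1\{|M_U|\le\varepsilon p\}(1+z^r)e^{c\lambda z^2/2+Cz}\big]\le Cp^{-8},$$
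by Lemma 3(a) and $\lambda<\lambda'$.

Together with (12) and Lemma 4, this gives
$$E\big[\Gamma^k\,\mathbb 1_{\mathcal G}\,\mathbb 1\{H\text{ tame}\}\big]\le Cp^{-8}.$$
There are $O(p^5)$ choices of $(S,x)$. By Markov's inequality and Lemmas 3 and 5, with probability $1-p^{-\Omega(1)}$ all of them satisfy $|\Gamma|\le p^{-1/k}$. By Lemma 4, $Z\ge p^{-1/(2k)}$ with probability $1-p^{-\Omega(1)}$. Since $Z_H\le\kappa^{-5}$, every difference in the proposition is at most $Cp^{-1/(2k)}$. □

*Proof of Theorem 3.* Work on the events of Lemma 5 and Proposition 5. Any two vertices $u,v$ are joined by at most two paths of length less than $\ell$, since the union of three would contain two independent cycles.

Suppose that $|T'|\le3$ and that $T'$ meets every such path other than the edge $uv$. Apply Lemma 6 to $S=\{u,v\}\cup T'$ in $H(S)$. Up to a uniform $o(1)$ error, the law of $X_S$ is
$$P_{H'}(a,b,z)=\psi_{uv}(a,b)f_z(a)g_z(b)$$
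for some positive functions $f_z,g_z$, where $\psi_{uv}=1$ for a non-edge. These probabilities are bounded below by a constant depending only on $\pi$, because $H'$ has bounded degree.

For a non-edge, $\Delta(u,v\mid T')=o(1)$. For an edge, $\psi_{uv}$ is balanced and non-constant, and hence not of rank one. So $\Delta(u,v\mid T')\ge2\xi$ if $\xi$ is small enough in terms of $\pi$.

If $uv$ is a non-edge, some $T$ with $|T|\le2$ meets all the short paths, and so does each of its supersets. If $uv$ is an edge, there is at most one other short path, and any $T$ can be made to meet it by adding one vertex. The population statistic is therefore $o(1)$ on non-edges and at least $2\xi$ on edges.

By Hoeffding's inequality, $C\log p$ samples estimate all marginals on at most five vertices to within $\xi/10$, with probability at least $1-1/p$. On this event the estimator classifies every pair correctly. □
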